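# Preferential Structures for Which Gradient Descent Samples the Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learner draws its initial weights from a prior on $\mathbb R^N$ and runs natural gradient descent until it fits $k$ linear examples. The problem considered is to choose the Riemannian metric, from the prior alone, so that the result is a sample from the Bayesian posterior. The metric given by the moment map of the prior is shown to achieve this in high dimension. For every regular isotropic log-concave prior and Gaussian inputs, the expected Kullback–Leibler error is at most $Ck^2/N$, with $C$ universal. For product priors, which need not be log-concave, the error on arbitrary inputs is controlled by the sum of the squared leverage scores. For a class of such priors $k\approx\sqrt N$ is the threshold for success. With identically distributed weights, every other fixed coordinatewise metric fails on a single example.

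**Keywords:** Natural gradient, posterior sampling, link functions, exponentiated gradient algorithm, moment measure, Stein kernel

## 1. Introduction

Variants of the LMS algorithm, such as the Exponentiated Gradient (EG) algorithm of Kivinen and Warmuth (1997), are often said to express prior knowledge about the target. Mahony and Williamson (2001) gave this idea a geometric form. They call a Riemannian metric on weight space a *preferential structure*, and they attach to a product prior $\prod_i\phi_i$ the metric $\operatorname{diag}(\phi_i^2)$, whose volume is prior probability. They do not compare the distribution of the learned weights with the posterior.

For a Gaussian prior this comparison is classical. Gradient descent in the whitened coordinates, started from a prior sample, ends at an exact posterior sample. This is known as Matheron's rule or "sample-then-optimize" (Matthews et al., 2017; Wilson et al., 2021). For other priors, randomize-then-optimize methods add a Metropolis or importance correction (Bardsley et al., 2014; Wang et al., 2017). Transport methods construct a map for each observation operator (Spantini et al., 2022), in closed form for Student priors (Le Provost et al., 2023). Smith et al. (2018) study a different mechanism, the stationary fluctuations of natural gradient descent near a minimum. We know of no earlier result in which one metric, chosen before the inputs are seen, gives vanishing total variation error for a general class of non-Gaussian priors.

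This paper provides such a metric. It comes from the moment map of Cordero-Erausquin and Klartag (2015). Its geometry was studied by Klartag (2014), and Fathi (2019) showed that its inverse is a Stein kernel. We prove that the sampling error in this metric is at most the gap in Jensen's inequality for a log-determinant, and then estimate the gap. The estimate for log-concave priors uses the recent results of Chen and Klartag (2026) and Klartag and Lehec (2025). As special cases, the EG algorithm samples the posterior of a gamma prior, and the "natural EG" algorithm of Mahony and Williamson samples that of an inverse gamma prior. The rule $\operatorname{diag}(\phi_i^2)$ gives the right metric only for the arcsine distribution.

Section 2 poses the question. Section 3 defines the metric and proves the basic inequality. Product priors are treated in Section 4 and log-concave priors in Section 5. Section 6 contains the lower bounds. Appendix A states the results quoted from convex geometry.

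## 2. Problem Formulation

This section defines the algorithm and its distance from Bayesian inference.

Let $\phi$ be a probability density, positive on an open convex set $\Omega\subseteq\mathbb R^N$ and zero elsewhere. A target $w_*$ is drawn from $\phi$. The learner sees a $k\times N$ input matrix $X$ of rank $k$ and the labels $y=Xw_*$. Label noise is treated in Remark 4. Given a metric $G_w$ on $\Omega$, the learner draws an independent $w_0$ from $\phi$ and follows

$$\dot w=-G_w^{-1}X^T(Xw-y),\qquad w(0)=w_0. \tag{1}$$

This is the small step limit of the algorithm of Mahony and Williamson when it cycles through the examples. Let $w_\infty$ be the limit of (1). If the flow does not converge to a point of $\Omega$ that fits the data, $w_\infty$ is a failure symbol.

Let $\pi_y$ and $\hat\pi_y$ be the laws of $w_*$ and $w_\infty$ given $y$. Thus $\pi_y$ is the posterior. For fixed $X$ put

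$$\mathcal K=\mathbb E\,\mathrm{KL}(\pi_y\,\|\,\hat\pi_y),\qquad \mathcal V=\mathbb E\sup_S|\pi_y(S)-\hat\pi_y(S)|.$$

These are also the divergence and the total variation distance between the laws of $(y,w_*)$ and $(y,w_\infty)$. They concern all $N$ weights jointly. Pinsker's inequality gives $\mathcal V\le\sqrt{\mathcal K/2}$.

The question is: *can the preferential structure be chosen from the prior alone so that $\mathcal K$ is small, and for how many examples?*

An affine change of weight coordinates, with the induced changes in $X$ and $G$, leaves both errors unchanged. We therefore take $\phi$ to be *isotropic*, with mean zero and identity covariance. For a prior with covariance $\Sigma$, conditions on the inputs refer to $X\Sigma^{1/2}$.

Let the columns of the $N\times k$ matrix $U$ be an orthonormal basis of the row space of $X$. Write $u_i^T$ for the rows of $U$, and $P=UU^T$. The numbers $P_{ii}=|u_i|^2$ are the leverage scores. Set

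$$\Lambda=\sum_iP_{ii}^2,\qquad \varepsilon=\max_iP_{ii},\qquad\text{so that}\quad k^2/N\le\Lambda\le k\varepsilon .$$

If $X$ has independent standard Gaussian entries, then $P_{ii}$ is $\mathrm{Beta}(k/2,(N-k)/2)$, and so

$$\mathbb E\Lambda=\frac{k(k+2)}{N+2},\qquad \varepsilon=O_{\mathbb P}\Big(\frac{k+\log N}{N}\Big). \tag{2}$$

Throughout, $\|\cdot\|$ is the Frobenius norm. For independent centred variables $d_i$ we shall often use

$$\mathbb E\|U^T\operatorname{diag}(d_i)U\|^2=\sum_iP_{ii}^2\,\mathbb Ed_i^2. \tag{3}$$

## 3. The Moment Structure of a Prior Distribution

In this section the metric is defined and its sampling error is reduced to a determinant.

### 3.1 Moment Potentials

**Definition 1** *A* moment potential *for $\phi$ is a $C^2$ function $\Psi$ on an open convex set $\Theta$, with positive definite Hessian and tending to $+\infty$ at $\partial\Theta$, such that $\nabla\Psi$ maps $\Theta$ onto $\Omega$ and carries $e^{-\Psi(\theta)}d\theta$ to $\phi(w)dw$. For $w=\nabla\Psi(\theta)$ put $\tau(w)=\nabla^2\Psi(\theta)$. The* moment structure *is the metric $G_w=\tau(w)^{-1}$.*

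Sections 4 and 5 give its existence for the priors considered there. The map $w\mapsto\theta$ is a link function, and (1) becomes

$$\dot\theta=-X^T(Xw-y). \tag{4}$$

For $w$ drawn from $\phi$, define

$$Y=U^Tw,\qquad Z=(I-P)\theta,\qquad A=U^T\tau(w)U.$$

The vector $Y$ is equivalent to the labels generated by $w$, and $Z$ is conserved by (4).

**Lemma 2** *In the moment structure the flow (1) converges to a point that fits the data. Moreover $\mathcal K$ is the mutual information $I(Y;Z)$, and $\mathcal V$ is the total variation distance between the law of $(Y,Z)$ and the product of its marginals. Finally,*

$$\mathbb E[A\mid Z]=\mathbb E[YY^T\mid Z],\qquad \mathbb E\tau=I. \tag{5}$$

**Proof** The function $F(\theta)=\Psi(\theta)-\langle\theta,w_*\rangle$ is strictly convex, has a critical point, and tends to infinity at $\partial\Theta$. Its sublevel sets are therefore compact in $\Theta$. Along (4) we have $\dot F=-|Xw-y|^2$, so the trajectory stays in one of them. The residual $r=Xw-y$ satisfies $\dot r=-X\tau X^Tr$ and decays exponentially. Hence $\theta$ converges, and

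$$Y(w_\infty)=Y(w_*),\qquad Z(w_\infty)=Z(w_0).$$

The map $w\mapsto(Y,Z)$ is injective: two points with the same image satisfy $\langle w-w',\theta-\theta'\rangle=0$, and $\nabla\Psi$ is strictly monotone. Under this map $w_*$ has the joint law of $(Y,Z)$, while $w_\infty$ has the product law. Since $y=Xw_*=Xw_\infty$, the formulas for $\mathcal K$ and $\mathcal V$ follow.

For (5), fix a unit vector $e$ and let $\nu$ be the restriction of $e^{-\Psi}$ to a line parallel to $e$. Since $0\in\Omega$, the sublevel sets of $\Psi$ are compact, so $\nu$ tends to zero at both ends of its interval. For almost every line, $\int\nu'^2/\nu=\int\langle e,w\rangle^2\nu$ is finite. Then $\nu'$ tends to zero along a sequence at each end, for otherwise $\int\nu'^2/\nu\ge c\int|\nu'|/\nu=\infty$ near that end. Integrating $\nu''=(\langle e,w\rangle^2-e^T\tau e)\nu$ gives

$$\int e^T\tau e\,\nu=\int\langle e,w\rangle^2\nu .$$

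When $e$ is in the row space, $Z$ is constant on each line. Integration over lines and polarization give (5). ■

The description of the limit is the usual one for mirror descent (Bregman, 1967; Gunasekar et al., 2018). The principle that conditioning amounts to finding coordinates independent of the observation is that of Spantini et al. (2022).

The discrete update $\theta\leftarrow\theta-s(\langle x_j,w\rangle-y_j)x_j$ also conserves $Z$. Whenever it converges to a fit in $\Omega$, its limit is the same $w_\infty$, whatever the step sizes and the order of the examples.

### 3.2 A Bound on the Sampling Error

Given $Z$, the vector $Y$ plays two roles. It is a change of variables with Jacobian $A$, and it is minus the score of the conditional density. A logarithmic Sobolev inequality connects the two.

**Theorem 3** *For every isotropic prior with a moment potential and every $X$, the moment structure satisfies*

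$$\mathcal K\ \le\ -\mathbb E\log\det A\ =\ \log\det\mathbb E[X\tau X^T]-\mathbb E\log\det(X\tau X^T). \tag{6}$$

**Proof** Write $\theta=Z+U\lambda$. Given $Z$, the vector $\lambda\in\mathbb R^k$ has a log-concave density $\nu\propto e^{-\Psi(Z+U\lambda)}$. We have $Y=-\nabla\log\nu(\lambda)$, and $\lambda\mapsto Y$ is injective with derivative $A$. The conditional density of $Y$ is therefore $\nu(\lambda)/\det A$. With $\gamma$ the standard Gaussian law on $\mathbb R^k$,

$$\mathrm{KL}(\mathrm{law}(Y|Z)\,\|\,\gamma)=\mathbb E\Big[\log\nu(\lambda)-\log\det A+\tfrac12|Y|^2+\tfrac k2\log2\pi\ \Big|\ Z\Big].$$

This is well defined, because $\nu$ has finite entropy and $\log\det A\le\operatorname{tr}A$, which is integrable by (5).

The inequality of Stam and Gross (see Gross, 1975) states that a probability density with $\sqrt\nu\in H^1(\mathbb R^k)$ satisfies

$$\int\nu\log\nu\le\tfrac12\int|\nabla\log\nu|^2\nu-k-\tfrac k2\log2\pi .$$

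It applies for almost every $Z$. Indeed $\int|\nabla\log\nu|^2\nu=\mathbb E[|Y|^2|Z]$ is finite, so the compactly supported functions $(\sqrt\nu-\delta)_+$ converge in $H^1$ as $\delta\to0$. Hence

$$\mathrm{KL}(\mathrm{law}(Y|Z)\,\|\,\gamma)\le\mathbb E\big[|Y|^2-k-\log\det A\mid Z\big].$$

The expectation of the left side is $I(Y;Z)+\mathrm{KL}(\mathrm{law}(Y)\|\gamma)\ge\mathcal K$, and $\mathbb E|Y|^2=k$. The equality in (6) follows from $\mathbb E\tau=I$ and $\det A=\det(X\tau X^T)/\det(XX^T)$. ■

For a Gaussian prior $\tau=I$, and (6) recovers Matheron's rule.

**Remark 4** *Label noise does not increase the bound. Suppose $y=Xw_*+\sigma\xi_*$ with $\xi_*$ standard Gaussian. Treat $\xi$ as $k$ further weights, so that the input matrix is $[X,\ \sigma I]$ and the inverse metric is $\operatorname{diag}(\tau,I)$. The first $N$ learned weights minimize*

$$D(w,w_0)+\frac{|Xw+\sigma\xi_0-y|^2}{2\sigma^2},$$

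*where $D$ is the Bregman divergence of the Legendre transform of $\Psi$ and $\xi_0$ is a fresh Gaussian vector. By data processing, their error is at most the Jensen gap in (6) with $X\tau X^T+\sigma^2I$ in place of $X\tau X^T$. This gap is no larger than the original one, since $S\mapsto\log\det S-\log\det(S+\sigma^2I)$ is the trace of a concave function of $S$, and hence concave. Theorems 5 and 6 therefore hold at every noise level.*

## 4. Product Distributions and Arbitrary Inputs

For product priors the moment structure is diagonal and explicit. This section lists some examples and bounds the error for every input matrix.

### 4.1 Examples of Learning Algorithms

Let $\phi=\prod_i\phi_i(w^i)$, with each $\phi_i$ continuous and positive on an open interval. The Stein kernel of $\phi_i$ is

$$\tau_i(w)=\frac1{\phi_i(w)}\int_w^\infty(t-\mathbb Ew^i)\,\phi_i(t)\,dt .$$

In one dimension this is also the gain of the feedback particle filter for a linear observation (Yang et al., 2013).

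With mean zero, put $\theta=\int_0^wdt/\tau_i(t)$. The density of $\theta$ is $\phi_i\tau_i$, which vanishes at both ends. Writing it as $e^{-\psi_i(\theta)}$, we find $\psi_i'=w$ and $\psi_i''=\tau_i$. Thus $\sum_i\psi_i$ is a moment potential, and

$$G_w=\operatorname{diag}\big(1/\tau_i(w^i)\big).$$

| Prior density, up to a constant | $\tau(w)$ | Link, up to scale | Algorithm |
|---|---|---|---|
| $e^{-w^2/2}$ | $1$ | $w$ | LMS |
| $w^{a-1}e^{-w}$, $w>0$ | $w$ | $\log w$ | EG |
| $w^{-a-1}e^{-1/w}$, $w>0$, $a>4$ | $w^2/(a-1)$ | $-1/w$ | natural EG |
| $w^{a-1}(1-w)^{b-1}$, $0<w<1$ | $w(1-w)/(a+b)$ | $\log\frac w{1-w}$ | logistic link |
| $e^{-\lvert w\rvert}$ | $1+\lvert w\rvert$ | $\operatorname{sgn}(w)\log(1+\lvert w\rvert)$ | proportionate update |

Table 1: Moment structures of some priors, before standardization.

### 4.2 The Error in Terms of Leverage Scores

Below, $\tau_i$ also denotes the random variable $\tau_i(w^i)$. It has mean one by (5).

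**Theorem 5** *Let $\phi$ be an isotropic product prior with $\mathbb E\tau_i^2\le B$ and $\mathbb E\log(1/\tau_i)\le B$ for all $i$. For every input matrix, the moment structure satisfies*

$$\mathcal K\le32B^3\sum_iP_{ii}^2 .$$

The logarithmic moment is finite whenever $\phi_i$ has finite entropy. To see this, note that $\phi_i\tau_i$ is a positive concave function of the distribution function $q\in(0,1)$, so it is at least $c\min(q,1-q)$. The theorem thus covers all of Table 1, as well as finite Gaussian mixtures such as continuous spike-and-slab priors.

**Proof** Note that $B\ge1$. For $t\in[0,1]$, independently set $a_i=\tau_i$ with probability $t$ and $a_i=1$ otherwise. Then $\mathbb Ea_i=1$ and $\mathbb Ea_i^2\le B$. Put

$$A_t=\sum_ia_iu_iu_i^T,\qquad F(t)=-\mathbb E\log\det A_t .$$

Since $|\log\det A_t|\le k\sum_i|\log a_i|$, the function $F$ is a polynomial with finite coefficients. We have $F(0)=0$, and $\mathcal K\le F(1)$ by Theorem 3.

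Let $A^{(i)}$ be $A_t$ with $a_i$ reset to one, and let $\ell_i=u_i^T(A^{(i)})^{-1}u_i$. Then $\ell_i\in[0,1]$, and $\ell_i$ is independent of $(a_i,\tau_i)$. Differentiating one coordinate at a time and using the matrix determinant lemma gives

$$F'(t)=-\sum_i\mathbb E\log\big(1+(\tau_i-1)\ell_i\big).$$

For fixed $\ell\in(0,1]$, the equality $\mathbb E\tau_i=1$ gives

$$-\frac1{\ell^2}\mathbb E\log\big(1+(\tau_i-1)\ell\big)=\mathbb E\int_0^1\frac{s(\tau_i-1)^2}{1+s\ell(\tau_i-1)}\,ds .$$

The right side is convex in $\ell$. Its values at $0$ and $1$ are $\frac12\operatorname{Var}\tau_i$ and $\mathbb E\log(1/\tau_i)$. Therefore

$$F'(t)\le B\sum_i\mathbb E\ell_i^2. \tag{7}$$

We next compare $\ell_i$ with the leverage scores of the reweighted inputs,

$$m_i=a_iu_i^TA_t^{-1}u_i=\frac{a_i\ell_i}{1+(a_i-1)\ell_i}.$$

These satisfy $\min(a_i,1)\ell_i\le m_i\le1$. Since $a_i=\min(a_i,1)\max(a_i,1)$, the Cauchy–Schwarz inequality gives $1\le2B\,\mathbb E\min(a_i,1)^2$. By independence,

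$$\mathbb E\ell_i^2\le2B\,\mathbb Em_i^2. \tag{8}$$

Finally, let $\Pi$ be the spectral projection of $A_t$ onto its eigenvalues below $1/2$, and put $r_i=a_iu_i^TA_t^{-1}\Pi u_i$. Then

$$0\le r_i\le1,\qquad m_i\le2a_iP_{ii}+r_i,\qquad \sum_ir_i=\operatorname{tr}\Pi\le4\|A_t-I\|^2 .$$

Using $r_i^2\le r_i$ and (3), we obtain

$$\sum_i\mathbb Em_i^2\le8\sum_iP_{ii}^2\,\mathbb Ea_i^2+8\,\mathbb E\|A_t-I\|^2\le16B\Lambda .$$

With (7) and (8) this gives $F'(t)\le32B^3\Lambda$. ■

## 5. Log-Concave Distributions and Random Inputs

We now drop independence of the weights and use randomness of the inputs in its place.

Call a log-concave prior *regular* if $\Omega$ is bounded and $\log\phi$ is smooth and bounded on $\Omega$, as is each of its derivatives. No bound below depends on these constants. The uniform prior on any convex body is regular. Regular isotropic priors have moment potentials, by (A1) in the appendix.

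**Theorem 6** *There is a universal constant $C$ with the following property. Let $\phi$ be a regular isotropic log-concave prior on $\mathbb R^N$, let $1\le k\le N$, and let $X$ have independent standard Gaussian entries. Then the moment structure satisfies*

$$\mathbb E_X\mathcal K\le C\,\frac{k^2}N .$$

**Proof** For a positive definite $N\times N$ matrix $S$ put $\delta(S)=-\mathbb E_X\log\det(U^TSU)$. By Theorem 3, $\mathbb E_X\mathcal K\le\mathbb E\,\delta(\tau)$.

*Step 1: two bounds for a fixed matrix.* Let $v_1,\dots,v_k$ be an orthonormal basis of the row space that diagonalizes the compression of $S$. Jensen's inequality gives

$$\log\det(U^TSU)=\sum_j\log(v_j^TSv_j)\ge\operatorname{tr}(P\log S).$$

Since $\mathbb EP=(k/N)I$,

$$\delta(S)\le-\frac kN\log\det S. \tag{9}$$

Now put $\bar s=\operatorname{tr}S^2/\operatorname{tr}S$ and $r=\operatorname{tr}S/\bar s$. We claim that if $r>k+1$, then

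$$\delta(S)\le-k\log\frac{\operatorname{tr}S}N-k\log\Big(1-\frac{k+1}r\Big). \tag{10}$$

Let $z$ be standard Gaussian in $\mathbb R^N$. Computing $\mathbb E\exp(-t|XS^{1/2}z|^2/2)$ in the two possible orders gives

$$\mathbb E\det(I+tXSX^T)^{-1/2}=\mathbb E(1+tz^TSz)^{-k/2}.$$

Multiply by $t^{k/2}$ and let $t\to\infty$. Monotone convergence gives

$$\mathbb E\det(XSX^T)^{-1/2}=\mathbb E(z^TSz)^{-k/2}.$$

This is a Gaussian form of a negative moment identity used by Paouris (2012).

The function $s\mapsto s^{-1}\log(1+2ts)$ is convex. Apply Jensen's inequality to the eigenvalues $s_i$ of $S$, with weights $s_i/\operatorname{tr}S$. This yields

$$\mathbb Ee^{-tz^TSz}=\prod_i(1+2ts_i)^{-1/2}\le(1+2t\bar s)^{-r/2}.$$

Integrating against $t^{k/2-1}dt/\Gamma(k/2)$ gives

$$\mathbb E(z^TSz)^{-k/2}\le(2\bar s)^{-k/2}\frac{\Gamma((r-k)/2)}{\Gamma(r/2)}\le\big(\bar s(r-k-1)\big)^{-k/2}.$$

The last step uses $(\log\Gamma)'(x)\ge\log(x-\frac12)$. Jensen's inequality now gives both

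$$-\mathbb E\log\det(XSX^T)\le-k\log\big(\bar s(r-k-1)\big)\quad\text{and}\quad\mathbb E\log\det(XX^T)\le k\log N .$$

Their sum is (10).

*Step 2: the trace of $\tau$.* By (5) and (A2), $\mathbb E\operatorname{tr}\tau=N$ and $\mathbb E\operatorname{tr}\tau^2\le2N$. We also need

$$\operatorname{Var}(\operatorname{tr}\tau)\le10N. \tag{11}$$

For a smooth compactly supported vector field $V(\theta)$, put $D_V=\langle V,\nabla\Psi\rangle-\operatorname{div}V$. Integration by parts against $e^{-\Psi}$ gives

$$\mathbb E[fD_V]=\mathbb E\langle V,\nabla f\rangle,\qquad \mathbb ED_V^2=\mathbb E\big[\operatorname{tr}\big((\nabla V)^2\big)+V^T\tau V\big].$$

Both $\nabla\Psi$ and $\nabla^2\Psi$ are bounded by (A1). A smooth cutoff and dominated convergence therefore allow $V=\nabla\Psi=w$, with $f=1$ or $f=|w|^2$. Write $D=|w|^2-\operatorname{tr}\tau$ and $R=\mathbb E\,w^T\tau w\ge0$. Then

$$\mathbb ED=0,\qquad \mathbb E[|w|^2D]=2R,\qquad \mathbb ED^2=\mathbb E\operatorname{tr}\tau^2+R .$$

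Hence

$$\operatorname{Var}(\operatorname{tr}\tau)=\operatorname{Var}|w|^2+\mathbb E\operatorname{tr}\tau^2-3R,$$

and (11) follows from (A2).

*Step 3: the determinant of $\tau$.* The change of variables formula gives

$$L:=-\log\det\tau=\Psi(\theta)+\log\phi(w).$$

Both $\theta$ and $w$ are log-concave, so $\operatorname{Var}L\le4N$ by (A3). With $h$ denoting differential entropy, $\mathbb EL=h(\theta)-h(w)$. By (A4), $-\mathbb EL\le N\log(2\pi e)-2h(\theta)$. Eliminating $h(\theta)$ and using (A5),

$$\mathbb EL\le N\log(2\pi e)-2h(w)\le C_0N$$

for a universal $C_0>0$.

*Step 4: combining the bounds.* Put $\eta=1-\operatorname{tr}\tau/N$, so that $\mathbb E\eta=0$ and $\mathbb E\eta^2\le10/N$. Let $\mathcal G$ be the event that $\eta\le1/2$ and $(k+1)\operatorname{tr}\tau^2\le N^2/8$. By the inequalities of Chebyshev and Markov,

$$q:=\Pr(\mathcal G^c)\le\frac{40}N+\frac{16(k+1)}N\le\frac{72k}N .$$

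On $\mathcal G$ we have $(k+1)/r\le4(k+1)\operatorname{tr}\tau^2/N^2\le1/2$. Thus (10) gives

$$\delta(\tau)\le k\eta+2k\eta^2+\frac{8k(k+1)\operatorname{tr}\tau^2}{N^2}.$$

Since $\mathbb E[\eta1_{\mathcal G}]=-\mathbb E[\eta1_{\mathcal G^c}]\le\sqrt{10q/N}$, it follows that

$$\mathbb E[\delta(\tau)1_{\mathcal G}]\le k\sqrt{\frac{10q}N}+\frac{20k}N+\frac{16k(k+1)}N\le79\,\frac{k^2}N .$$

On the complement, (9) and Step 3 give

$$\mathbb E[\delta(\tau)1_{\mathcal G^c}]\le\frac kN\big(C_0Nq+2\sqrt{Nq}\big)\le(72C_0+17)\frac{k^2}N .$$

Adding the two bounds completes the proof. ■

**Remark 7** *Regularity can be removed from the total variation statement. Any isotropic log-concave $\phi$ is within any $\delta>0$ in total variation of a regular isotropic $\phi'$: convolve with a narrow Gaussian, restrict to a large ball, and standardize. Use the moment structure of $\phi'$, counting a start outside its domain as failure. Replacing $\phi'$ by $\phi$ as the law of $w_0$ and $w_*$ changes $\mathcal V$ by at most $3\delta$. With $\delta=N^{-1/2}$, this one metric gives $\mathbb E_X\mathcal V\le C'k/\sqrt N$ for all $k$.*

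## 6. Comparing Diagonal Preferential Structures

This section shows that both the choice of metric and the restriction on $k$ matter. The weights are independent with a common density $p$ as in Section 4.1, of mean zero and variance one. Here $\tau$ denotes the scalar Stein kernel of $p$.

### 6.1 Other Link Functions

**Theorem 8** *Let $G_w=\operatorname{diag}(g(w^i))$, where $g$ is continuous and positive and $g\tau$ is not constant. Along any sequence of input matrices with $k\varepsilon\to0$, one has $\liminf\mathcal V>0$. If also $k\to\infty$, then $\mathcal V\to1$.*

On the same inputs $\Lambda\to0$, so the moment structure has $\mathcal V\to0$ under the hypotheses of Theorem 5.

**Proof** Let $f$ be a primitive of $g$, with range $J$, and put $\vartheta=f(w)$ coordinatewise. When the flow succeeds, $\vartheta_\infty=\vartheta_0+U\lambda$ for some $\lambda\in\mathbb R^k$. Statements about $\lambda$ refer to this event.

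We first show that $|\lambda|=O_{\mathbb P}(\sqrt k)$. Fix a nondegenerate compact interval $J_0\subset J$ and $c>0$ such that $(f^{-1})'\ge c$ on a neighbourhood of $J_0$. Put $\kappa_i=c\,1\{\vartheta_0^i\in J_0\}$, which has mean $\bar\kappa>0$. By (3) and $\Lambda\le k\varepsilon\to0$, with probability tending to one,

$$U^T\operatorname{diag}(\kappa_i)U\succeq\tfrac12\bar\kappa I .$$

Fix $R$, suppose $|\lambda|\ge R\sqrt k$, and put $e=\lambda/|\lambda|$. The function

$$s\mapsto\langle Ue,\ f^{-1}(\vartheta_0+sUe)\rangle$$

is increasing on $[0,|\lambda|]$. For $s\le R\sqrt k$, each coordinate of $\vartheta$ moves by at most $R\sqrt{k\varepsilon}\to0$. On the event above, the derivative on this range is therefore eventually at least $\bar\kappa/2$. Since $U^Tw_\infty=U^Tw_*$, it follows that

$$|U^T(w_*-w_0)|\ge\tfrac12\bar\kappa R\sqrt k .$$

The left side has second moment $2k$. Hence $\Pr(|\lambda|\ge R\sqrt k)\le8/(\bar\kappa R)^2+o(1)$, as required.

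Since $g\tau$ is not constant, there is a bounded function $b$ with $b'\in C_c^\infty(J)$ such that, under the prior,

$$\mathbb Eb(\vartheta^1)=\mathbb Eb'(\vartheta^1)=0,\qquad \mathbb E[w^1b(\vartheta^1)]=\mathbb E[(g\tau)(w^1)\,b'(\vartheta^1)]=1 .$$

The equality of the last two expectations is integration by parts. The vector $Y_*=U^Tw_*$ is a function of $y$, so we may define the statistic

$$T(y,w)=\frac1k\big\langle Y_*,\,U^Tb(f(w))\big\rangle .$$

By independence of the coordinates, $T(y,w_*)$ has mean $1$ and $T(y,w_0)$ has mean $0$. Both have variance $O(\|P\|^2/k^2)=O(1/k)$.

Training hardly changes this statistic. By Taylor's formula and (3),

$$\begin{aligned}|T(y,w_\infty)-T(y,w_0)|&\le\frac{|Y_*|}k\Big(\|U^T\operatorname{diag}(b'(\vartheta_0^i))U\|\,|\lambda|+\sup|b''|\,\sqrt\varepsilon\,|\lambda|^2\Big)\\&=O_{\mathbb P}\big(\sqrt\Lambda+\sqrt{k\varepsilon}\big)=o_{\mathbb P}(1).\end{aligned}$$

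If $k\to\infty$, the event "no failure and $T>1/2$" has probability tending to one for $(y,w_*)$ and to zero for $(y,w_\infty)$. Thus $\mathcal V\to1$.

In general, suppose $\mathcal V\to0$ along a subsequence. The failure probability then tends to zero. Writing $\chi_R$ for truncation to $[-R,R]$, we obtain

$$\mathbb E\chi_R(T(y,w_*))-\mathbb E\chi_R(T(y,w_0))\to0 .$$

The second moment bounds make this difference at least $1-O(1/R)$, a contradiction for large $R$. ■

**Remark 9** *Consider the volume-matching choice $g=p^2$. If $p^2\tau=c$, then $(c/p)'=(p\tau)'=-wp$, and $c/p$ vanishes at both ends of the support. Solving gives $p\propto(a^2-w^2)^{-1/2}$ on $(-a,a)$. For every other $p$, Theorem 8 applies to this choice. It also applies to ordinary gradient descent for every non-Gaussian $p$.*

### 6.2 The Number of Examples

**Theorem 10** *Let $p$ be even, $C^1$ and not Gaussian. Suppose that $\tau$ is bounded above and away from zero, and that $\mathbb E\tau'(w^1)^2<\infty$. There are $c,C>0$, depending only on $p$, such that for every input matrix with $\varepsilon\le c$ the moment structure satisfies*

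$$c\min(\Lambda,1)\le\mathcal K\le C\Lambda,\qquad \mathcal V\ge1-C\Big(\varepsilon+\frac1\Lambda\Big).$$

The hypotheses hold for a nontrivial mixture of two centred Gaussians. They also hold for every even non-Gaussian $p$ for which $-(\log p)''$ lies between two positive constants.

**Proof** The upper bound is Theorem 5. For the lower bounds, let $\mathbb P$ be the law of $(Y,Z)$ and $\mathbb Q$ the product of its marginals. We shall distinguish them using

$$M=\mathbb E[A\mid Z]-I,\qquad T=Y^TMY-\operatorname{tr}M .$$

Recall that a quadratic form $\xi^TS\xi$ in independent centred variables with bounded fourth moments has variance at most $C\|S\|^2$. Put $v=\operatorname{Var}\tau_1$, which is positive because $p$ is not Gaussian. We have

$$\|A-I\|^2=\sum_{i,j}(\tau_i-1)(\tau_j-1)P_{ij}^2,\qquad \sum_jP_{ij}^4\le\Big(\sum_jP_{ij}^2\Big)^2=P_{ii}^2 .$$

Therefore

$$\mathbb E\|A-I\|^2=v\Lambda,\qquad \operatorname{Var}\|A-I\|^2\le C\Lambda. \tag{12}$$

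Given $Z$, the negative log-density of $\lambda=U^T\theta$ has Hessian $A\succeq(\inf\tau)I$. The inequality of Brascamp and Lieb (1976) gives

$$\operatorname{Var}(f\mid Z)\le C\,\mathbb E[|\nabla_\lambda f|^2\mid Z]. \tag{13}$$

Now $\nabla_\lambda A=\sum_i\zeta_iu_i^{\otimes3}$, where $\zeta_i=(\tau\tau')(w^i)$. The $\zeta_i$ are independent and square integrable, and they are centred because $p$ is even. Applying (13) to each entry of $A$ gives

$$\mathbb E\|A-I-M\|^2\le C\sum_iP_{ii}^3\le C\varepsilon\Lambda. \tag{14}$$

For small $\varepsilon$, (12), (14) and orthogonality show that $m:=\mathbb E\|M\|^2$ lies in $[v\Lambda/2,v\Lambda]$.

Under $\mathbb Q$ and given $Z$, the statistic $T$ is a centred quadratic form in a prior sample. Since $\mathbb E(w^1)^4=3\,\mathbb E[\tau_1(w^1)^2]<\infty$,

$$\mathbb E_{\mathbb Q}T=0,\qquad \mathbb E_{\mathbb Q}T^2\le C\Lambda. \tag{15}$$

Under $\mathbb P$, (5) gives $\mathbb E[T\mid Z]=\|M\|^2$. Also $\nabla_\lambda T=2AMY$, and both $A$ and $\mathbb E[YY^T|Z]$ are at most $(\sup\tau)I$. By (13),

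$$\mathbb E_{\mathbb P}\big(T-\|M\|^2\big)^2\le C\,\mathbb E|MY|^2\le C\Lambda. \tag{16}$$

Jensen's inequality gives $\mathbb E\|M\|^4\le\mathbb E\|A-I\|^4$. With (12) and (16), we obtain $\mathbb E_{\mathbb P}T^2\le C(\Lambda+\Lambda^2)$.

Let $H^2=\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb Q})^2$. It is at most $\mathrm{KL}(\mathbb P\|\mathbb Q)$, which equals $\mathcal K$ by Lemma 2. The Cauchy–Schwarz inequality gives

$$m^2=(\mathbb E_{\mathbb P}T-\mathbb E_{\mathbb Q}T)^2\le2H^2\,(\mathbb E_{\mathbb P}T^2+\mathbb E_{\mathbb Q}T^2)\le C\mathcal K(\Lambda+\Lambda^2).$$

This proves the lower bound on $\mathcal K$.

By (12), (14) and (16), outside an event of probability $C(\varepsilon+1/\Lambda)$ a prior sample satisfies

$$\|A-I\|^2\ge\tfrac9{16}v\Lambda,\qquad \|A-I-M\|^2\le\tfrac1{16}v\Lambda,\qquad \big|T-\|M\|^2\big|<\tfrac18v\Lambda .$$

The first two imply $\|M\|^2\ge v\Lambda/4$, and then $T>v\Lambda/8$. By (15), $\mathbb Q(T>v\Lambda/8)\le C/\Lambda$. Lemma 2 now gives the bound on $\mathcal V$. ■

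For these priors and Gaussian inputs, (2) shows that $\mathbb E_X\mathcal K$ has order exactly $k^2/N$ when $k\le\sqrt N$ and $N$ is large. The total variation error tends to zero if $k\ll\sqrt N$, and to one if $\sqrt N\ll k\ll N$.

## 7. Conclusions

A preferential structure can carry enough of a prior for gradient descent to sample the posterior, with no randomness beyond its initialization. The moment structure does so for $o(\sqrt N)$ Gaussian examples, both for regular log-concave priors and for product priors with the stated moments. In the product case it needs only one-dimensional integrals. In general it requires solving a Monge–Ampère equation once for each prior, and we make no claim about that cost.

The lower bounds concern the moment structure and other coordinatewise metrics. Whether some non-diagonal metric can pass the $\sqrt N$ threshold for a non-Gaussian product prior is left open.

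## Appendix A. Background on Log-Concave Distributions

The following results are used in Section 5. Write $h=-\int f\log f$ for the entropy of a density $f$.

**(A1)** A regular isotropic log-concave prior has a smooth moment potential on $\Theta=\mathbb R^N$. The map $\nabla\Psi$ is a diffeomorphism onto $\Omega$, and $\nabla^2\Psi$ is bounded. See Berman and Berndtsson (2013) and Klartag (2014, Theorem 1.1). These facts are collected in Chen and Klartag (2026, Section 2).

**(A2)** For such a prior, $\operatorname{Var}|w|^2\le8N$ and $\mathbb E\operatorname{tr}\tau^2\le2N$ (Chen and Klartag, 2026, Theorems 1.1 and 1.5).

**(A3)** If $\xi$ has a log-concave density $f$ on $\mathbb R^N$, then $\operatorname{Var}\log f(\xi)\le N$ (Fradelizi et al., 2016).

**(A4)** Let $\theta$ have density $e^{-\Psi}$ on $\mathbb R^N$, with $\Psi$ convex and $C^2$ and with $\log\det\nabla^2\Psi(\theta)$ integrable. Then $\mathbb E\log\det\nabla^2\Psi(\theta)\le N\log(2\pi e)-2h(\theta)$ (Artstein-Avidan et al., 2012).

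**(A5)** Every isotropic log-concave density on $\mathbb R^N$ is bounded by $C^N$, with $C$ universal. In particular its entropy is at least $-N\log C$. This is the functional form of the slicing theorem (Klartag and Lehec, 2025).
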